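# Accuracy of the Reduced Hessian and One-Step Convergence in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential quadratic programming for equality constraints, with matrices that approximate the Hessian of the Lagrangian on the tangent subspace and do not couple this subspace with the normal one. We assume a regular solution, Lipschitz second derivatives, and a generic nondegeneracy condition on a quadratic map $P$ formed from the derivatives at the solution. If the approximation error is required to be $O(\|x_k-x_*\|^\alpha)$, where $\sqrt2-1<\alpha\le1$, the best worst-case Q-order of such a method is exactly $2/(1+\alpha)$. Thus exact second derivatives give worst-case Q-order 1. A scalar damping of the tangential step, with no additional evaluations, gives Q-order at least $\sqrt2$ from every nearby starting point. For $\alpha=1$, matrices that depend continuously on the starting point can give one-step superlinear convergence from all nearby points if and only if the topological degree of $P$ is zero.

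Key words: Reduced Hessian methods, Constrained optimization, Q-order, Topological degree.

## 1 Introduction

Let $x_*\in R^n$ be a local solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\tag{1}$$

where $h:R^n\to R^r$ and $1\le r<n$. Write $L(x,\lambda)=f(x)+\lambda^Th(x)$. We make the usual assumptions:

- 1) $f$ and $h$ have Lipschitz second derivatives near $x_*$;
- 2) the Jacobian $J=\nabla h(x_*)$ has rank $r$;
- 3) $\nabla_xL(x_*,\lambda_*)=0$ for some $\lambda_*$;
- 4) $W=\nabla^2_{xx}L(x_*,\lambda_*)$ is positive definite on $\mathcal T=\ker J$.

Sequential quadratic programming takes $x_{k+1}=x_k+d$, where $d$ solves

$$\text{minimize } \tfrac12d^TA_kd+\nabla f(x_k)^Td\quad\text{subject to } h(x_k)+\nabla h(x_k)d=0.\tag{2}$$

Let $\Pi_k$ be the orthogonal projector onto $\ker\nabla h(x_k)$. Powell [2] showed that, for bounded $A_k$, the condition $\Pi_k(A_k-W)\Pi_k\to0$ makes a convergent sequence two-step superlinear. Moraru [1] applies this theorem to positive definite matrices built from differences of gradients. He bounds their error by a multiple of the difference increment, and he remarks that a one-step superlinear rate cannot be obtained in general.

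This suggests two questions. How does the one-step rate depend on the accuracy of the matrices? And when is a one-step superlinear rate really impossible, however the matrices are constructed?

There is no obstacle for the matrix $\nabla^2_{xx}L+\nabla h^TD\nabla h$ of [1] itself. It also reproduces the mixed block $\Pi_kW(I-\Pi_k)$ in the limit, so it meets the one-step criterion of Boggs, Tolle and Wang [3]. The questions concern matrices that carry only the tangent block, which is all that the two-step theorem uses. These give the reduced Hessian methods (see [4]).

Byrd [5] and Yuan [6] constructed particular problems on which such a method is not one-step superlinear. A recent example of this kind for stabilized methods is given in [7]. The established remedies either approximate the mixed block [4,8] or evaluate the constraints at a second point [9,10]. We know of no published result that treats all constructions of a given accuracy at once.

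We need one more condition. Let the columns of $Z$ be a basis of $\mathcal T$, let $J^+=J^T(JJ^T)^{-1}$, and put

$$H_*=Z(Z^TWZ)^{-1}Z^T,\qquad C=-H_*WJ^+,\qquad V=\operatorname{range}C\subset\mathcal T,\tag{3}$$

$$P(e)=\tfrac12\,C\,h''(x_*)[e,e]\in V.\tag{4}$$

The matrix $C$ represents the neglected mixed block. We assume throughout that

- 5) $C\ne0$, and $P(v)\neq0$ for all nonzero $v\in V$.

When $C=0$, nothing is neglected to first order. When $C\neq0$, the restriction of $P$ to $V$ consists of $\dim V$ quadratic forms in $\dim V$ variables, and 5) holds if their resultant is not zero. So for given $J$ and $W$ it holds for all $h''(x_*)$ outside a proper algebraic set.

We denote by $\deg P$ the degree of the map $v\mapsto P(v)/\|P(v)\|$ of the unit sphere of $V$. For $\dim V=1$ this map is constant and $\deg P=0$.

In Section 2 we show that an error $O(\|x_k-x_*\|^\alpha)$, with $\sqrt2-1<\alpha\le1$, limits the worst-case Q-order to $2/(1+\alpha)$. We also show that $\deg P\ne0$ rules out one-step superlinear convergence from all nearby points for every continuous construction with $\alpha=1$. Section 3 gives a damped algorithm that attains the order $2/(1+\alpha)$ for $\sqrt2-1\le\alpha<1$. Section 4 shows that neither continuity nor the condition on the degree can be dropped.

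## 2 The method and the limits of its rate

Let $A_k$ be symmetric, positive definite, and commute with $\Pi_k$. Then (2) gives

$$x_{k+1}=x_k-\nabla h(x_k)^+h(x_k)-H_k\nabla f(x_k),\tag{5}$$

where $H_k=\Pi_kA_k^{-1}\Pi_k$. Every symmetric positive semidefinite $H_k$ with range $\ker\nabla h(x_k)$ arises in this way. We write $e_k=x_k-x_*$ and use Euclidean norms.

A *rule* assigns a sequence of such matrices $H_0,H_1,\dots$ to each starting point near $x_*$. It may use all earlier iterates and any information about the problem. The rule has *accuracy* $\alpha\in(0,1]$ if there is a constant $\kappa$ such that, on all its trajectories,

$$\|H_k-H_*\|\le\kappa\|e_k\|^\alpha.\tag{6}$$

Near $x_*$ this is equivalent to $\Pi_k(A_k-W)\Pi_k=O(\|e_k\|^\alpha)$. The rule is *continuous* if each $H_k$, as a function of $x_0$, is continuous at every starting point whose trajectory never hits $x_*$.

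The *exact rule* $H_k=\bar H(x_k)$ inverts the tangent block of $\nabla^2_{xx}L(x_k,\lambda(x_k))$, where $\lambda(x)$ is the least squares multiplier. It is continuous and has accuracy 1. Finite differences at $x_k$ with increments $O(\|e_k\|)$ also give accuracy 1.

The Q-order of a trajectory converging to $x_*$ is
$$\liminf_{k\to\infty}\frac{\log\|e_{k+1}\|}{\log\|e_k\|},$$
and is infinite if the trajectory hits $x_*$. The Q-order of a rule is the infimum over these trajectories, as in [11].

Below, $c$ denotes positive constants that may change from line to line. The notation $u\asymp v$ means that $u/v$ lies between two such constants.

**Lemma 1** *Let $x_k$ be close to $x_*$, let $\|H_k-H_*\|\le1$, and put $E_k=(H_*-H_k)We_k$. Then*

$$e_{k+1}=CJe_k+E_k+O(\|e_k\|^2),\tag{7}$$

$$CJe_{k+1}=P(e_k)+O(\|e_k\|\|e_{k+1}\|+\|e_k\|^3),\tag{8}$$

*with constants that depend only on the problem.*

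*Proof.* Since $H_k\nabla h(x_k)^T=0$, we have
$$H_k\nabla f(x_k)=H_k\nabla_xL(x_k,\lambda_*)=H_kWe_k+O(\|e_k\|^2).$$
Also $\nabla h(x_k)^+h(x_k)=J^+Je_k+O(\|e_k\|^2)$. The matrix $H_*W$ is the identity on $\mathcal T$, and $I-J^+J$ projects onto $\mathcal T$. Therefore
$$I-J^+J-H_*W=-H_*WJ^+J=CJ,$$
and (5) gives (7).

The constraint in (2) gives
$$\nabla h(x_k)e_{k+1}=\nabla h(x_k)e_k-h(x_k)=\tfrac12h''(x_*)[e_k,e_k]+O(\|e_k\|^3).$$
We substitute $\nabla h(x_k)=J+O(\|e_k\|)$ on the left and multiply by $C$. This proves (8). ∎

Let the rule have accuracy $\alpha$, and put $\beta=(1+\alpha)/2$. Lemma 1 gives

$$\|e_{k+1}\|\le c\|e_k\|,\qquad \operatorname{dist}(e_{k+1},V)\le c\|e_k\|^{2\beta},\tag{9}$$

$$\|e_{k+2}-P(e_k)\|\le c\left(\|e_{k+1}\|^{2\beta}+\|e_k\|\|e_{k+1}\|+\|e_k\|^3\right).\tag{10}$$

In particular $\|e_{k+2}\|\le c\|e_k\|^{1+\alpha}$. Hence trajectories that start sufficiently near $x_*$ stay near it and converge to it.

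By (10), the even and the odd errors are two approximate orbits of $P$, each perturbing the other. We first give a condition under which the odd errors are hardly perturbed. Put
$$p=\min_{v\in V,\ \|v\|=1}\|P(v)\|>0,\qquad q=\max_{\|e\|=1}\|P(e)\|,$$
$$\tau_j=\|e_{2j+1}\|,\qquad m_j=\max\{\|e_{2j}\|,\tau_j^\beta\},\qquad\theta_j=m_j^{2\beta}/\tau_j.$$

**Lemma 2** *There is $\delta>0$ with the following property. If a sequence satisfies (9) and (10), and $\tau_0>0$, $m_0\le\delta$, $\theta_0\le\delta$, then for all $j$*

$$\tfrac12p\,\tau_j^2\le\tau_{j+1}\le2q\,\tau_j^2,\qquad\|e_{2j+2}\|\le c\,\theta_j\tau_j,\tag{11}$$

*and $m_{j+1}\le m_j/2$, $\theta_{j+1}\le\theta_j/2$.*

*Proof.* Suppose that $\tau_j>0$ and $m_j,\theta_j\le\delta<1$. By (9), $\operatorname{dist}(e_{2j+1},V)\le c\theta_j\tau_j$. For small $\delta$ this implies
$$\tfrac34p\,\tau_j^2\le\|P(e_{2j+1})\|\le q\,\tau_j^2.$$

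Since $\tau_j\le\tau_j^\beta\le m_j$, inequality (10) with $k=2j$ gives $\|e_{2j+2}\|\le cm_j^2$. It follows that
$$\|e_{2j+2}\|\le c\theta_j\tau_j,\qquad \|e_{2j+2}\|^{2\beta}\le c\theta_j^2\tau_j^2.$$
Now (10) with $k=2j+1$ gives
$$\|e_{2j+3}-P(e_{2j+1})\|\le c(\theta_j+\tau_j)\tau_j^2\le\tfrac14p\,\tau_j^2.$$

This proves (11) for the index $j$. It also gives $m_{j+1}\le cm_j^2$ and $\theta_{j+1}\le c\theta_j^2$. For small $\delta$ both quantities are at least halved, and the induction continues. ∎

We turn to the even errors. Let $\pi$ be the orthogonal projector onto $V$, and put $s_j=\pi e_{2j}$. Fix a bounded, nonempty, relatively open subset $Y$ of $\{y\in V^\perp:\|CJy\|=1\}$. For $y\in Y$ and $a,t>0$ consider the ball of starting points
$$\mathcal B=\{x_*+ty+s:\ s\in V,\ \|s\|\le3at^\beta\}.$$

**Lemma 3** *Let the rule have accuracy $\alpha\in(\sqrt2-1,1]$. There is $a\ge1$ such that the following holds for all sufficiently small $t$, all $y\in Y$ and all $x_0\in\mathcal B$. Lemma 2 applies, $t/2\le\tau_0\le2t$, and for every $j$*

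$$\|e_{2j}-s_j\|\le a\tau_j^\beta.\tag{12}$$

*Moreover, if $\|s_j\|>a\tau_j^\beta$, then*

$$\|s_{j+1}-P(s_j)\|\le\tfrac12\|P(s_j)\|,\qquad\|s_{j+1}\|>a\tau_{j+1}^\beta.\tag{13}$$

*Proof.* The condition on $\alpha$ means that $2\beta^2>1$. For any fixed $a$ we have $e_0=O(t^\beta)$, so (7) gives
$$e_1=tCJy+O(t^{2\beta^2})=tCJy+o(t).$$
Thus $\tau_0/t\to1$, $m_0\to0$ and $\theta_0=O(t^{2\beta^2-1})\to0$, uniformly in $y$ and $x_0$. So Lemma 2 applies for small $t$.

Put $b_j=\tau_j^\beta$. There is a constant $c_1$, independent of $a$, such that
$$b_{j+1}\le c_1b_j^2,\qquad\|e_{2j}-s_j\|\le c_1b_j,$$
$$\|s_{j+1}-P(s_j)\|\le c_1\left(b_j^2+b_j\|s_j\|+\|s_j\|^3\right).$$
The first inequality follows from (11). The second holds for $j=0$ because $e_0-s_0=ty$. For $j\ge1$, (9) and (11) give $\|e_{2j}-s_j\|\le cb_{j-1}^2\le cb_j$. The third follows from the second, from (10), and from the identity
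$$s_{j+1}-P(s_j)=\pi\big(e_{2j+2}-P(e_{2j})\big)+P(e_{2j})-P(s_j).$$

Choose $a=\max\{1,c_1,8c_1/p\}$, and then take $t$ so small that $c_1m_0\le p/4$. This gives (12). If $\|s_j\|>ab_j$, then
$$\|s_{j+1}-P(s_j)\|\le(2c_1/a+c_1m_0)\|s_j\|^2\le\tfrac12p\|s_j\|^2\le\tfrac12\|P(s_j)\|.$$
Consequently $\|s_{j+1}\|\ge\frac12p\|s_j\|^2>\frac12pa^2b_j^2\ge ab_{j+1}$. ∎

On the boundary sphere $\partial\mathcal B$ we have $\|s_0\|=3at^\beta>a\tau_0^\beta$. So (13) holds there for all $j$.

**Theorem 1** *Under conditions 1)–5), every rule of accuracy $\alpha\in(\sqrt2-1,1]$ has Q-order at most $2/(1+\alpha)$. This remains true if the starting points are restricted to any neighbourhood of $x_*$.*

*Proof.* Start on $\partial\mathcal B$. By (11)–(13),
$$\tau_{j+1}\asymp\tau_j^2,\qquad\|s_{j+1}\|\asymp\|s_j\|^2,\qquad\|e_{2j}\|\asymp\|s_j\|.$$
A positive sequence with $|\log u_{j+1}-2\log u_j|\le c$ satisfies $|2^{-j}\log u_j-\log u_0|\le c$. Hence, uniformly in $j$,
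$$\frac{\log\|e_{2j+1}\|}{\log\|e_{2j}\|}=\frac{\log t+O(1)}{\beta\log t+O(1)}.$$
As $t\to0$, the right side tends to $1/\beta=2/(1+\alpha)$. ∎

By (9) the Q-order is at least 1. So every rule of accuracy 1 has Q-order exactly 1. This leaves open whether each single trajectory is superlinear. The degree gives an obstruction to that.

**Theorem 2** *Let conditions 1)–5) hold and let $\deg P\ne0$. For every continuous rule of accuracy 1 there is $\gamma>0$ such that every neighbourhood of $x_*$ contains starting points with*

$$\|x_{2j+1}-x_*\|\ge\gamma\|x_{2j}-x_*\|>0\quad\text{for all } j.\tag{14}$$

*In every such neighbourhood these points form a set of Hausdorff dimension at least $n-\dim V$.*

*Proof.* Here $\beta=1$. Take a ball $\mathcal B$ from Lemma 3. By (11), no trajectory from $\mathcal B$ hits $x_*$. Hence $s_j$ and $\tau_j$ are continuous on $\mathcal B$, and the sets
$$\mathcal B_j=\{x_0\in\mathcal B:\ \|s_j\|\le a\tau_j\}$$
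are compact. By (13), $\mathcal B_{j+1}\subset\mathcal B_j$.

On $\partial\mathcal B$ no $s_j$ vanishes. By (13), the segment from $s_{j+1}$ to $P(s_j)$ avoids zero there. So $s_{j+1}$ and $P\circ s_j$ are homotopic as maps from $\partial\mathcal B$ to $V\setminus\{0\}$. Since $s_0$ has degree 1, the map $s_j$ has degree $(\deg P)^j\ne0$. It therefore has a zero in $\mathcal B$, and $\mathcal B_j$ is not empty.

Thus the sets $\mathcal B_j$ have a common point. At this point (12) gives $\|e_{2j}\|\le2a\tau_j$ for all $j$, which is (14) with $\gamma=1/(2a)$.

Such a point exists for every $y\in Y$ and all small $t$. The projection of the set of these points onto $V^\perp$ therefore has interior points, which proves the bound on the dimension. ∎

The use of topology to find a trajectory that never leaves a set goes back to Ważewski [13]. The conclusion resembles Brockett's obstruction to continuous feedback [14].

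*Example.* Write $x=(u,w)\in\mathbb C^2=R^4$ and take the two real constraints $h=w-u^2$. Let $f$ be any objective that satisfies 1)–4) at the origin and has a nonsingular mixed block $W_{uw}=\nabla^2_{uw}f(0)$. One such objective is $\frac12|u|^2+\operatorname{Re}(\bar uw)$. Then
$$V=\mathcal T,\qquad P(u)=W_{uu}^{-1}W_{uw}(u^2),\qquad \deg P=\pm2.$$
So (14) occurs for every such objective and every continuous rule of accuracy 1.

Products of this example, with free variables or linear constraints added, give nonzero degree whenever $\min\{r,n-r\}$ is even. In these problems $C$ has the largest possible rank, so condition 5) and the degree persist under $C^2$-small perturbations. When $\dim V$ is odd, the degree is zero because $P(-v)=P(v)$.

*Remark.* If $V=\mathcal T$, Theorems 1 and 2 remain true with $\kappa(\|e_k\|^\alpha+\|e_{k-1}\|)$ on the right of (6) for $k\ge1$. Indeed, (10) is unchanged, and the second inequality in (9) follows from $Je_{k+1}=O(\|e_k\|^2)$. This covers Hessians evaluated at the multipliers of (2), as in [1], provided that the $A_k$ are bounded and $\lambda_0-\lambda_*=O(\|e_0\|)$.

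## 3 Description of the damped algorithm

Put
$$g_k=\Pi_k\nabla f(x_k),\qquad\rho_k=\|g_k\|+\|h(x_k)\|.$$
The linear part of $(g_k,h(x_k))$ is $((I-J^+J)We_k,\,Je_k)$, which is injective in $e_k$ by condition 4). Hence $\rho_k\asymp\|e_k\|$ near $x_*$.

Let $\hat H_k$ be the exact matrix $\bar H(x_k)$, or any matrix allowed in (5) with $\|\hat H_k-H_*\|\le c\|e_k\|$. We use (5) with

$$H_k=(1-\varepsilon(\rho_k))\hat H_k,\qquad\varepsilon(\rho)=\frac{\rho^\alpha}{\log(1/\rho)},\quad\varepsilon(0)=0.\tag{15}$$

This rule has accuracy $\alpha$. It only shortens the tangential step, and it needs no additional evaluations and no constants of the problem.

**Theorem 3** *Let conditions 1)–5) hold and let $\sqrt2-1\le\alpha<1$. From every starting point sufficiently near $x_*$, the method (5), (15) converges to $x_*$ with Q-order at least $2/(1+\alpha)$. In particular it is one-step superlinear, and for $\alpha=\sqrt2-1$ its Q-order is at least $\sqrt2$.*

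*Proof.* Convergence was shown after Lemma 1. Consider a trajectory that does not hit $x_*$, and put $\varphi(t)=t\varepsilon(t)$. As $t\to0$,
$$t^2=o(\varphi(t)),\qquad\varphi(t)=o(t^{1+\alpha}),\qquad\varphi(ct)\asymp\varphi(t).$$
By (15),

$$E_k=\varepsilon(\rho_k)H_*We_k+O(\|e_k\|^2)=O(\varphi(\|e_k\|)).\tag{16}$$

Call the index $k$ *slow* if $\varphi(\|e_{k+1}\|)\ge K\|e_k\|^2$, where $K\ge1$ is chosen below. If only finitely many indices are slow, we take logarithms in the opposite inequality and obtain the assertion.

Otherwise let $k$ be a large slow index and put $\tau=\|e_{k+1}\|$. Then $\|e_k\|\le\tau^{(1+\alpha)/2}$. Since $(1+\alpha)^2\ge2$, formulas (7) and (16) give

$$\operatorname{dist}(e_{k+1},V)=o(\|e_k\|^{1+\alpha})=o(\tau).\tag{17}$$

The matrix $H_*W$ is the identity on $V$. So (16) and (17) give $\|E_{k+1}\|\asymp\varphi(\tau)$, with constants independent of $K$. By Lemma 1,
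$$\|e_{k+2}-E_{k+1}\|\le c\|e_k\|^2\le c\varphi(\tau)/K.$$
We fix $K$ so large that this implies

$$\|e_{k+2}\|\asymp\varphi(\tau).\tag{18}$$

Next, $E_{k+2}=O(\varphi(\varphi(\tau)))=o(\tau^{(1+\alpha)^2})=o(\tau^2)$. Lemma 1 now gives $e_{k+3}=P(e_{k+1})+o(\tau^2)$. By (17) and condition 5),

$$\|e_{k+3}\|\asymp\tau^2.\tag{19}$$

From (18) and (19),
$$\frac{\varphi(\|e_{k+3}\|)}{\|e_{k+2}\|^2}\asymp\frac{\varphi(\tau^2)}{\varphi(\tau)^2}=\tfrac12\log(1/\tau).$$
Hence $k+2$ is slow whenever $k$ is slow and sufficiently large. So (18) and (19) hold for all large $k$ of one parity. Along these indices
$$\frac{\log\|e_{k+2}\|}{\log\|e_{k+1}\|}\to1+\alpha,\qquad\frac{\log\|e_{k+3}\|}{\log\|e_{k+2}\|}\to\frac2{1+\alpha}.$$
Both limits are at least $2/(1+\alpha)$. ∎

Theorems 1 and 3, together with (9) for $\alpha=1$, answer the first question.

**Corollary 1** *Under conditions 1)–5), the largest Q-order of a rule of accuracy $\alpha\in(\sqrt2-1,1]$ is $2/(1+\alpha)$.*

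*Remark.* By (10) and (11), the exact rule has worst-case R-order $\sqrt2$. Damping with $\alpha=\sqrt2-1$ guarantees this order for single steps as well. We do not claim that it saves iterations. We also give no upper bound for general rules with $\alpha\le\sqrt2-1$, and secant updates need not satisfy (6).

## 4 Another construction of the approximating matrices

We now show that Theorem 2 needs both continuity and nonzero degree. The rule below uses $x_*$ and $P$, so it is an existence proof and not a practical algorithm.

**Theorem 4** *Under conditions 1)–5) there is a rule of accuracy 1 that is one-step superlinear from every starting point sufficiently near $x_*$. If $\deg P=0$, it can be chosen continuous.*

*Proof.* Let $\tilde P:V\to V$ coincide with $P$ for $\|v\|\ge1$, and be bounded and bounded away from zero on the unit ball. We can always take a nonzero constant inside the ball.

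If $\deg P=0$, we can take $\tilde P$ continuous. For $\dim V=1$ this is clear, since $P$ is even. Otherwise it follows from Hopf's theorem: a continuous map of degree zero from the unit sphere of $R^d$, $d\ge2$, to $R^d\setminus\{0\}$ extends continuously to the ball without zeros [12, Chapter 5].

In all cases there is $\tilde p>0$ with
$$\|\tilde P(v)\|\ge\tilde p\max\{1,\|v\|\}^2.$$

Let $\mu\ge1$ be a constant, chosen below. Put $H_k=\bar H(x_k)$ if $k=0$ or $x_k=x_*$. Otherwise put
$$\sigma_k=\mu\|e_k\|,\qquad\xi_k=\sigma_k^2\tilde P(\pi e_{k-1}/\sigma_k)-P(\pi e_{k-1})\in V,$$

$$H_k=\bar H(x_k)-\rho_k^{-2}\,\Pi_k\left(\xi_kg_k^T+g_k\xi_k^T-(\xi_k^Tg_k)I\right)\Pi_k.\tag{20}$$

Since $\tilde P-P$ is bounded, $\|\xi_k\|\le c\mu^2\|e_k\|^2$. So near $x_*$ formula (20) defines a rule of accuracy 1, which is continuous if $\tilde P$ is. Its step from $x_k$ is the step of the exact rule plus the vector
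$$\zeta_k=(\|g_k\|/\rho_k)^2\,\Pi_k\xi_k.$$

Suppose that a trajectory converging to $x_*$ is not superlinear. Then $\|e_{k+1}\|\ge\gamma\|e_k\|>0$ for some $\gamma>0$ and infinitely many $k$. Shift the numbering so that a large index of this kind becomes 0. With $\beta=1$ we have
$$m_0\le c\|e_0\|,\qquad \theta_0\le c\|e_0\|/\gamma.$$
So, for any fixed $\mu$, we may take $m_0$ and $\theta_0$ as small as we wish, and Lemma 2 applies. The constants in the following estimates, up to (22), do not depend on $\mu$.

For $k=2j+1$ we have $\|h(x_k)\|\le c\|e_{2j}\|^2\le c\theta_j\tau_j$. Therefore
$$\|\zeta_k-\xi_k\|\le c(\theta_j+\tau_j)\|\xi_k\|\le\tau_j^2.$$
Applying (7) to the step of the exact rule, we obtain

$$e_{2j+2}=CJe_{2j+1}+\xi_{2j+1}+O(\tau_j^2).\tag{21}$$

The first two terms lie in $V$. By (11), it follows that $\|e_{2j}-s_j\|\le c\tau_j$ for $j\ge1$. For these $j$, formulas (8) and (21) give
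$$s_{j+1}=(\mu\tau_j)^2\,\tilde P\!\left(\frac{s_j}{\mu\tau_j}\right)+O\left(\tau_j^2+\tau_j\|s_j\|+\|s_j\|^3\right).$$

Put $\ell_j=\max\{\mu\tau_j,\|s_j\|\}$. Then
$$\|s_{j+1}\|\ge(\tilde p-c/\mu-cm_0)\,\ell_j^2.$$
Choose $\mu\ge8q/\tilde p$ so large that $c/\mu\le\tilde p/4$. This choice does not depend on the trajectory. For small $m_0$, (11) now gives

$$\frac{\|s_{j+1}\|}{\tau_{j+1}}\ge\frac{\tilde p}{4q}\left(\frac{\ell_j}{\tau_j}\right)^2\ge2\max\left\{\mu,\frac{\|s_j\|}{\tau_j}\right\}.\tag{22}$$

Thus $\|s_j\|/\tau_j\to\infty$, and so $\|e_{2j+1}\|/\|e_{2j}\|\to0$. By Lemma 2, also $\|e_{2j+2}\|/\|e_{2j+1}\|\to0$. The trajectory is therefore superlinear, a contradiction. ∎

Theorems 2 and 4 answer the second question.

**Corollary 2** *Under conditions 1)–5), a continuous rule of accuracy 1 that is one-step superlinear from all starting points near $x_*$ exists if and only if $\deg P=0$.*

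## References

- [1] Moraru V. Quasi-Newton methods for solving nonlinear programming problems. *Computer Science Journal of Moldova* (received 15 December 1995).
- [2] Powell M.J.D. The convergence of variable metric methods for nonlinearly constrained optimization calculations. In: *Nonlinear Programming 3*. Academic Press, New York, 1978, p.27–63.
- [3] Boggs P.T., Tolle J.W., Wang P. On the local convergence of quasi-Newton methods for constrained optimization. *SIAM J. Control Optim.*, vol.20, 1982, p.161–171.
- [4] Nocedal J., Overton M.L. Projected Hessian updating algorithms for nonlinearly constrained optimization. *SIAM J. Numer. Anal.*, vol.22, 1985, p.821–850.
- [5] Byrd R.H. An example of irregular convergence in some constrained optimization methods that use the projected Hessian. *Mathematical Programming*, vol.32, 1985, p.232–237.
- [6] Yuan Y. An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations. *Mathematical Programming*, vol.32, 1985, p.224–231.
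- [7] Wu Y., Wang Y., Hu Y. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.
- [8] Biegler L.T., Nocedal J., Schmid C. A reduced Hessian method for large-scale constrained optimization. *SIAM J. Optim.*, vol.5, 1995, p.314–347.
- [9] Coleman T.F., Conn A.R. On the local convergence of a quasi-Newton method for the nonlinear programming problem. *SIAM J. Numer. Anal.*, vol.21, 1984, p.755–769.
- [10] Byrd R.H. On the convergence of constrained optimization methods with accurate Hessian information on a subspace. *SIAM J. Numer. Anal.*, vol.27, 1990, p.141–153.
- [11] Ortega J.M., Rheinboldt W.C. Iterative solution of nonlinear equations in several variables. Academic Press, New York, 1970.
- [12] Hirsch M.W. Differential topology. Springer, New York, 1976.
- [13] Ważewski T. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.*, vol.20, 1947, p.279–313.
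- [14] Brockett R.W. Asymptotic stability and feedback stabilization. In: *Differential Geometric Control Theory*. Birkhäuser, Boston, 1983, p.181–191.
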